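# Equivalent Continuous Hashing Without Infeasible Critical Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning $c$-bit codes for $n$ samples under bit balance and uncorrelation constraints is a discrete problem. Wang, Li, and Shen replaced it by a penalized problem on a box with the same global minimizers. With their weights, however, every sign matrix is a strict local minimizer, no matter how badly it violates the constraints. We strengthen their equivalence so that it controls all critical points. Whenever the constraints can be met, we construct a piecewise linear penalty with the following property. For every $L$-Lipschitz loss and every penalty parameter above $L$, the optimal solutions and value are preserved, and the limiting critical points are exactly the feasible matrices. The penalty is symmetric in the samples, and its $\ell_1$ Lipschitz constant is $O(c^5)$, independent of $n$. It can be evaluated in $c^{O(1)}n\log n$ operations, and a monotone coordinate descent reaches a feasible, though not necessarily optimal, matrix from every start in polynomial time. For $n\le 400c^4$, these two algorithmic statements need one feasible matrix as input. For twice continuously differentiable losses, we also give an exact polynomial penalty of degree at most five, with one extra variable, that has no infeasible local minimizers.**

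***Index Terms*—Continuous hashing, critical points, exact penalty, orthogonal arrays.**

## I. Introduction

Hashing represents each sample by a short binary code, so that similar samples can be retrieved by Hamming distance. Following spectral hashing [1], many models require each bit to split the data evenly and different bits to be uncorrelated. These requirements couple all the samples, and they are often relaxed or imposed only approximately [1], [2].

Wang, Li, and Shen [3] showed that no relaxation is needed to describe the optimum. Using the exact penalty principle of [4], they obtained a continuous problem on a box with the same optimal solutions and value as the discrete one. Other equivalences for global minimizers are known for binary programs [5] and for binary orthogonal problems on a Stiefel manifold [6].

A continuous method, however, usually finds only a critical point. The theory of exact penalties therefore separates agreement of global minimizers from stronger notions that also control local ones [7]. The formulation of [3] has only the weaker property. We show in Section IV that all $2^{cn}$ sign matrices are strict local minimizers of it, including those that give every sample the same code.

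The closest results on this issue are those of Zhou *et al.* [8] and Li and Zhou [9]. They treat problems whose only constraint is binarity, and their penalties force local minimizers to be binary. This does not enforce balance or uncorrelation. O'Donnell and Zhao [10] repair almost pairwise independent distributions, but there probabilities may be changed by arbitrary real amounts. Dotan and Linial [11] prove convergence of hill climbing for a different kind of design, the one-factorization. We know of no earlier efficiently computable penalty for the hashing constraints that excludes infeasible critical points with constants independent of $n$.

Assuming that the constraints can be met, we make three contributions.

1) We construct an exact penalty for all Lipschitz losses whose critical points are exactly the feasible matrices (Theorem 1). Its Lipschitz constant is $O(c^5)$, whereas the largest weight in [3] is at least $n^{5/2}c^2$. For smooth losses, a polynomial penalty with one extra variable excludes infeasible local minimizers (Theorem 2).
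2) We give a polynomial-time descent method that always ends at a feasible matrix (Theorem 3). The number of bits it changes is at most a weighted sum of the initial violations plus $200c^5$. It needs one feasible matrix as input when $n\le400c^4$.
3) We prove that no reweighting of the penalty in [3] achieves the conclusion of Theorem 1. For $c\ge7$ and infinitely many $n$, we also show that no function of the bit means and correlations alone can always guide single bit flips to feasibility.

Several tools are borrowed. We interpolate by the Lovász extension [12] and by multilinear extension [13]. Reserving a small structure to remove a final error is the absorbing idea of [14]. Inclusion–exclusion on low-weight words is familiar from existence proofs for orthogonal arrays [15], and an extra penalty variable appears in [16].

Section II builds the formulations, and Section III gives the algorithm. Section IV compares them with existing penalties, and Section V concludes.

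*Notation:* We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. Unless stated otherwise, Lipschitz constants refer to $\|\cdot\|_1$. A loss that is $L$-Lipschitz for $\|\cdot\|$, as assumed in [3], is also $L$-Lipschitz in this sense. A *flip* negates one entry, and two sign matrices are *neighbors* if they differ by a flip. Hamming distance is denoted by $\operatorname{ham}$, and $\operatorname{sign}(0)=1$.

## II. Continuous Formulation Without Infeasible Critical Points

### A. Hashing Problem and Exact Penalties

Let $\mathcal B_1=[-1,1]^{c\times n}$, $\mathcal B_2=\{-1,1\}^{c\times n}$, and

$$\mathcal W=\{B\in\mathcal B_2: B\mathbf 1=0,\ BB^{\mathrm T}=nI\}.$$

Elements of $\mathcal W$ are called *feasible*. **We assume throughout that $\mathcal W\ne\emptyset$.** This holds, for example, when $4\mid n$ and $c\le n-Cn^{3/4}$ for an absolute constant $C$ [17]. We compare the hashing problem

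$$\min_{B\in\mathcal W}\ \mathcal L(B)\tag{1}$$

with the continuous problem

$$\min_{B\in\mathcal B_1}\ F(B)=\mathcal L(B)+\gamma\Phi(B).\tag{2}$$

The penalty used in [3] is

$$\varphi=(1+\tau_2)\big[(1+\tau_1)\varphi_1+\varphi_2\big]+(nc)^{3/2}\varphi_3,\tag{3}$$

where $\varphi_1=cn-\|B\|^2$, $\varphi_2=\|B\mathbf 1\|$, and $\varphi_3=\|BB^{\mathrm T}\|-n\sqrt c$. Here $\tau_1$ and $\tau_2$ are the Frobenius Lipschitz constants of $\varphi_2$ and $(nc)^{3/2}\varphi_3$ on $\mathcal B_1$. Comparing the zero matrix with the all-ones matrix gives $\tau_1\ge\sqrt n$ and $\tau_2\ge n^2c^2$.

We use the standard notion of critical point, as in [18]. A matrix $\xi$ is a *Fréchet subgradient* of $F$ at $B$ if

$$F(X)\ge F(B)+\langle\xi,X-B\rangle-o(\|X-B\|),\qquad X\in\mathcal B_1.$$

A *limiting subgradient* at $B$ is a limit of Fréchet subgradients at points tending to $B$. The point $B$ is *critical* if $0$ is a limiting subgradient there. Every local minimizer is critical.

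A *descent move* from $B$ is a segment $[B,B']\subseteq\mathcal B_1$ along which exactly one entry changes and

$$\Phi(X)\le\Phi(B)-\|X-B\|_1\qquad\text{for all }X\in[B,B'].$$

Put $\psi_1(B)=\sum_{i,k}(1-|B_{ik}|)$. The next lemma is a version of the classical descent criterion for exactness (cf. [19]).

*Lemma 1:* Let $\Phi\ge\psi_1$ be continuous and vanish on $\mathcal W$. Suppose that every $B\in\mathcal B_1\setminus\mathcal W$ admits a descent move. If $\mathcal L$ is $L$-Lipschitz on $\mathcal B_1$ and $\gamma>L$, then:

(a) every limiting subgradient of $F$ outside $\mathcal W$ satisfies $\|\xi\|_\infty\ge\gamma-L$;

(b) the set of critical points and the set of local minimizers of (2) both equal $\mathcal W$;

(c) problems (1) and (2) have the same optimal solutions and value.

*Proof:* Along a descent move, $F(X)\le F(B)-(\gamma-L)\|X-B\|_1$. This proves (a) for Fréchet subgradients. The bound passes to limits because $\mathcal W$ is closed. Hence all critical points lie in $\mathcal W$.

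Near $W\in\mathcal W$ we have $\psi_1(B)=\|B-W\|_1$, so $F(B)\ge F(W)+(\gamma-L)\|B-W\|_1$. This proves (b). Finally, $F$ attains its minimum, all its minimizers lie in $\mathcal W$ by (b), and $F=\mathcal L$ on $\mathcal W$. ■

### B. From Bit Flips to a Continuous Penalty

Call $g:\mathcal B_2\to\mathbb Z_{\ge0}$ a *$\Lambda$-potential* if

- $g$ vanishes on $\mathcal W$;
- every infeasible sign matrix has a neighbor with smaller $g$;
- the values of $g$ at neighbors differ by at most $\Lambda$.

For such a $g$, define

$$\hat g(B)=\frac12\int_{-1}^1 g\big(\operatorname{sign}(B-u)\big)\,du,\qquad \psi_2(B)=\psi_1(B)-\max_{i,k}(1-|B_{ik}|),$$

where $u$ is subtracted from every entry. Set

$$\Phi=4\hat g+\psi_1+2\Lambda\psi_2.\tag{4}$$

The heavily weighted term $\psi_2$ is the $\ell_1$ distance to the union of the edges of the box. It vanishes along every flip, so it does not trap the iterate at a vertex.

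*Lemma 2:* The function (4) is piecewise linear and $(4\Lambda+1)$-Lipschitz, and it satisfies the hypotheses of Lemma 1.

*Proof:* The function $\hat g$ is nonnegative and is affine wherever the order of the entries is fixed. It equals $g$ at the vertices and is affine on each edge. Changing one entry by $\delta$ alters $\operatorname{sign}(B-u)$ by one flip, and only for $u$ in an interval of length $|\delta|$. Thus $4\hat g$ is $2\Lambda$-Lipschitz. Both $\psi_1$ and $\psi_2$ are nonnegative, piecewise linear, $1$-Lipschitz, and zero on $\mathcal B_2$. It remains to find descent moves.

Suppose that at least two entries are fractional, that is, lie in $(-1,1)$. Move a fractional entry of largest absolute value to its sign. The maximum in $\psi_2$ is attained at another entry throughout, so $\psi_1$ and $\psi_2$ both fall at rate $1$. Since $4\hat g$ rises at rate at most $2\Lambda$, this is a descent move.

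On an edge, $\psi_2=0$. Toward an endpoint with strictly smaller $g$, the term $4\hat g$ falls at rate at least $2$, because $g$ is integer valued and the edge has length $2$. Meanwhile $\psi_1$ rises at rate at most $1$. This gives a descent move from every infeasible vertex, and from the interior of every edge with unequal endpoint values.

If the endpoint values are equal, move the fractional entry to its sign. Then $\hat g$ is constant and $\psi_1$ falls at rate $1$. ■

### C. Potential for the Balance and Uncorrelation Constraints

We now construct a potential with $\Lambda$ independent of $n$. The difficulty is that every flip disturbs $c$ constraints at once. We treat large and small violations by different arguments and then combine them.

For $V\in\mathcal B_2$, add a fixed row $V_{0k}=1$. For distinct $i,j\in\{0,\dots,c\}$, let

$$E_{ij}=\sum_{k=1}^nV_{ik}V_{jk},\qquad \beta_{ij}=\begin{cases}c,&0\in\{i,j\},\\1,&\text{otherwise.}\end{cases}$$

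The $E_{ij}$ are even, since $n$ is even, and they all vanish exactly when $V$ is feasible. Put

$$a(V)=\max_{i<j}|E_{ij}|,\qquad \rho(V)=\sum_{i<j}\beta_{ij}|E_{ij}|,\qquad P_h(V)=\sum_{i<j}\beta_{ij}h(E_{ij}).$$

The weights sum to at most $\frac32c^2$. Flipping $V_{ik}$ adds $-2V_{ik}V_{lk}$ to each $E_{il}$, and these terms have total weight $2c-1$.

*Lemma 3:* Let $h$ be even and convex, with $\omega$-Lipschitz derivative. Suppose that $\theta=h'(a(V))>0$. Then at least $n/(16c)$ columns of $V$ contain an entry whose flip gives a matrix $V'$ with

$$P_h(V')\le P_h(V)-\tfrac32\theta+4c\omega.$$

*Proof:* Write $a=a(V)$ and $w_{il}=\beta_{il}h'(E_{il})$. For $i\ge1$, let

$$y_{ik}=V_{ik}\sum_{l\ne i}w_{il}V_{lk},\qquad Y_k=\max_{i\ge1}y_{ik}.$$

Then $Y_k\le2c\theta$, and flipping $V_{ik}$ adds at most $-2y_{ik}+4c\omega$ to $P_h$.

Choose $i\ge1$ and $j\neq i$ with $E_{ij}=\sigma a$, where $\sigma=\pm1$. The set $J=\{k:V_{ik}V_{jk}=\sigma\}$ has size $(n+a)/2$ and indicator $(1+\sigma V_{ik}V_{jk})/2$. Therefore

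$$\sum_{k\in J}y_{ik}=\beta_{ij}\theta|J|+\frac12\sum_{l\ne i,j}w_{il}(E_{il}+\sigma E_{jl}).\tag{5}$$

If $j\ge1$, add the same identity with $i$ and $j$ exchanged. Since $\beta_{il}=\beta_{jl}$, we obtain

$$\sum_{k\in J}(y_{ik}+y_{jk})=2\theta|J|+\frac12\sum_{l\ne i,j}\beta_{il}\big[h'(E_{il})+h'(\sigma E_{jl})\big](E_{il}+\sigma E_{jl}).$$

Every term of the last sum is nonnegative, because $h'$ is odd and nondecreasing.

If $j=0$, use $w_{il}E_{il}\ge0$ and $|w_{il}E_{0l}|\le\theta a$. The right side of (5) is then at least $c\theta|J|-(c-1)\theta a/2\ge\theta|J|$.

In both cases the average of $Y_k$ over $J$ is at least $\theta$. If $f$ is the fraction of $k\in J$ with $Y_k\ge\frac34\theta$, then $\theta\le\frac34\theta+2c\theta f$. Hence $f\ge1/(8c)$, and $|J|\ge n/2$ finishes the proof. ■

Lemma 3 will reduce all violations to at most $8c$. To remove them exactly, we use a few special codes.

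Identify a column with the set of positions in $\{1,\dots,c\}$ where it equals $-1$. Call a set *light* if it has at most two elements. For light $S$, let $m_S$ count the columns equal to $S$, and let $N_S$ count the columns containing $S$. Then

$$N_\emptyset=n,\qquad N_i=\frac{n-E_{0i}}2,\qquad N_{ij}=\frac{n-E_{0i}-E_{0j}+E_{ij}}4.$$

Feasibility thus means $N_S=n/2^{|S|}$ for every light $S$. These targets are integers because $\mathcal W\ne\emptyset$. The unitriangular system

$$\sum_{T\supseteq S,\ T\text{ light}}\lambda_T=N_S-\frac n{2^{|S|}}\qquad(S\text{ light})\tag{6}$$

has a unique solution, which is integral:

$$\lambda_{ij}=\frac{E_{ij}-E_{0i}-E_{0j}}4,\qquad \lambda_i=-\frac{E_{0i}}2-\sum_{j\ne i}\lambda_{ij},\qquad \lambda_\emptyset=\sum_i\frac{E_{0i}}2+\sum_{i<j}\lambda_{ij}.$$

Here $i,j$ range over $\{1,\dots,c\}$. By (6), replacing a light column $S$ by a different light column $S'$ lowers $\lambda_S$ by one, raises $\lambda_{S'}$ by one, and leaves the rest of $\lambda$ unchanged. Such a replacement preserves every difference $m_T-\lambda_T$.

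Arrange the light sets in a tree, where the parent of a nonempty $S$ is $S\setminus\{\max S\}$. Let $v_S$ be the sum of $\lambda$ over $S$ and its descendants. Thus

$$v_\emptyset=0,\qquad v_{ij}=\lambda_{ij},\qquad v_i=-\frac{E_{0i}}2-\sum_{1\le j<i}\lambda_{ij}.$$

Replacing a column $S$ by its parent is a single flip. It lowers $v_S$ by one and changes no other coordinate of $v$. The formulas also give

$$|\lambda_S|,\ |v_S|\le c^{2-|S|}a(V).\tag{7}$$

Let $R(V)=\sum_S|v_S|$, which vanishes exactly on $\mathcal W$. Call $V$ *ready* if $R(V)\le12c^3$ and $m_S\ge\lambda_S$ for every light $S$. All feasible matrices are ready. Finally, put $t_S=8c^{3-|S|}$, so that $t:=\sum_St_S\le20c^3$.

*Lemma 4:*

(a) Every ready infeasible $V$ has a ready neighbor $V'$ with $R(V')=R(V)-1$.

(b) If $a(V)\le8c$ and $m_S\ge t_S$ for all light $S$, then $V$ is ready.

*Proof:* (a) Regard $v_S$ as a flow from $S$ to its parent, with negative values flowing the other way. The net outflow at each node $S$ is $\lambda_S$. The flow is nonzero and the graph is a tree, so tracing the flow backward leads to a node $S$ with outflow and no inflow. There $m_S\ge\lambda_S\ge1$.

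Take a column equal to $S$ and move it along an edge carrying outflow. This flip lowers the absolute flow on that edge by one. It preserves all other flows and all differences $m_T-\lambda_T$.

(b) By (7), $\lambda_S\le t_S\le m_S$ and $R(V)\le\frac32c^2a(V)\le12c^3$. ■

*Lemma 5:* There is a $200c^5$-potential $g$ that is invariant under column permutations and satisfies

$$g(V)\le\rho(V)+200c^5.\tag{8}$$

*Proof:* First let $n\le400c^4$, and fix $W_0\in\mathcal W$. Set $g=0$ on $\mathcal W$. Elsewhere, let $g(V)$ be the least Hamming distance from $V$ to a column permutation of $W_0$. The rows of $W_0$ are balanced, so averaging over permutations gives $g\le cn/2\le200c^5$. A flip toward a nearest permutation lowers $g$. This settles the first case.

Now let $n>400c^4$. Take the Huber function

$$h(x)=\begin{cases}x^2/(16c),&|x|\le8c,\\|x|-4c,&|x|>8c.\end{cases}$$

It has $\omega=1/(8c)$ and $P_h\le\rho$, and a flip changes $P_h$ by at most $4c-2$. Let $\Psi(V)$ be the least number of flips needed to reach $m_S\ge t_S$ for every light $S$. Then $\Psi\le ct\le20c^4$, and a flip changes $\Psi$ by at most one. Define

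$$g(V)=\begin{cases}R(V),&V\text{ ready},\\12c^3+\lceil P_h(V)\rceil+4c\,\Psi(V),&\text{otherwise.}\end{cases}\tag{9}$$

This function is invariant under column permutations, vanishes on $\mathcal W$, and satisfies $g\le\rho+92c^5$.

*Existence of a lowering flip.* Lemma 4(a) covers ready infeasible matrices. If $V$ is not ready, then it is infeasible, so $g(V)>12c^3$. Any ready neighbor therefore has smaller $g$, and it suffices to lower the second expression in (9).

If $\Psi(V)>0$, choose a flip that lowers $\Psi$. The expression falls by at least $4c-(4c-2)=2$.

If $\Psi(V)=0$, Lemma 4(b) gives $a(V)>8c$, so $\theta=1$ in Lemma 3. Fix $t$ columns that witness $\Psi(V)=0$. Since $n/(16c)>25c^3>t$, Lemma 3 provides a flip outside these columns that lowers $P_h$ by at least $\frac32-\frac12=1$. This flip keeps $\Psi=0$.

*Differences between neighbors.* If neither of two neighbors $V,V'$ is ready, then $|g(V)-g(V')|\le8c$. If $V$ is ready, Lemma 4(a) places it within $12c^3$ flips of $\mathcal W$. Each flip changes $\rho$ by less than $4c$, so

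$$\rho(V')\le4c(12c^3+1)\le52c^4.$$

Hence both $g(V)$ and $g(V')$ lie in $[0,144c^5]$. ■

Combining the lemmas gives the main result.

**Theorem 1:** Suppose that $\mathcal W\ne\emptyset$. Define $\Phi$ by (4), with $g$ from Lemma 5 and $\Lambda=200c^5$. Then $\Phi$ is piecewise linear, invariant under column permutations, and $801c^5$-Lipschitz. For every loss $\mathcal L$ that is $L$-Lipschitz on $\mathcal B_1$ and every $\gamma>L$, the following hold.

1) Problems (1) and (2) have the same optimal solutions and the same optimal value.
2) A point is critical for (2) if and only if it is a local minimizer, and this happens if and only if it is feasible.
3) At every infeasible point, every limiting subgradient satisfies $\|\xi\|_\infty\ge\gamma-L$.

Moreover, with $d_1(B)=\min_{W\in\mathcal W}\|B-W\|_1$,

$$d_1(B)\le\Phi(B)\le801c^5\,d_1(B),\qquad B\in\mathcal B_1.\tag{10}$$

*Proof:* Everything except (10) follows from Lemmas 1, 2, and 5, since (4) preserves invariance under column permutations. The upper bound in (10) follows from the Lipschitz bound. For the lower bound, apply part 1 with $\mathcal L=-Ld_1$ and $L<\gamma=1$, and let $L\to1$. ■

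*Remark 1:* The set of critical points in Theorem 1 is the smallest possible. Suppose that a penalty $\Phi'$ vanishes on $\mathcal W$ and, with parameter $\gamma$, preserves the optimal value for all $L$-Lipschitz losses. Testing $-Ld_1$ gives $\gamma\Phi'\ge Ld_1$. Every feasible matrix is then a local minimizer for every such loss.

*Remark 2:* Excluding infeasible critical points is easy if nothing else is required. The function $d_1$ does so, but evaluating it is itself an instance of (1). Pulling every matrix toward a fixed $W_0$, as we do for $n\le400c^4$, also does so. For large $n$, however, that choice discards the learned codes and has a Lipschitz constant that grows with $n$. The potential (9) avoids both costs.

### D. Polynomial Formulation for Smooth Losses

The supervised and graph losses in [3] are quadratic in $B$. For smooth losses such as these, a smooth penalty can exclude infeasible local minimizers.

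**Theorem 2:** Suppose that $\mathcal W\ne\emptyset$. There is a polynomial $\Theta(B,s)$ of degree at most five, independent of the loss, with the following property. Let $\mathcal L$ be twice continuously differentiable, with

$$|\partial\mathcal L/\partial B_{ik}|\le L,\qquad \partial^2\mathcal L/\partial B_{ik}^2\le2L$$

on $\mathcal B_1$ for all $i,k$, and let $\gamma>L$. Then the local minimizers of $\mathcal L+\gamma\Theta$ on $\mathcal B_1\times[-1,1]$ are exactly the points of $\mathcal W\times\{1\}$. Every other point violates a first- or second-order necessary condition along one coordinate. The optimal value is that of (1), and the global minimizers are the pairs $(W,1)$ with $W$ optimal for (1).

*Proof:* Let $Q=P_h$ with $h(x)=x^2/2$, and let $K=16000c^{11}$. We first construct a polynomial $G$ of degree at most four, with nonnegative integer values on $\mathcal B_2$, such that every infeasible $V\in\mathcal B_2$ satisfies

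$$G(V')<G(V)\ \text{ for some neighbor }V',\qquad G(V)+2\le KQ(V).\tag{11}$$

For $n\le400c^4$, take $G(V)=\operatorname{ham}(V,W_0)$ with $W_0\in\mathcal W$.

For $n>400c^4$, reserve $2t_S$ columns for each nonempty light $S$. This uses at most $24c^3$ columns. In a column reserved for $S$, call the entry in row $\max S$ a *switch* and the other entries *pinned*.

Obtain $V^\circ$ from $V$ by giving each pinned entry its value in the code $S$. Obtain $V^*$ from $V^\circ$ by setting, for each $S$, a fixed half of its switches to $-1$ and the rest to $1$. If $t_S+x_S$ switches for $S$ equal $-1$ in $V$, then

$$v_S(V^\circ)=v_S(V^*)+x_S,\qquad |x_S|\le t_S.\tag{12}$$

Define

$$G(V)=14c^3Q(V^*)+\sum_{S\ne\emptyset}v_S(V^\circ)^2+\operatorname{ham}(V,V^\circ).$$

The first two terms have degree at most four in $V$, and the last is affine on $\mathcal B_2$. Let $V$ be infeasible and write $a=a(V^*)$. There are three cases.

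- If $V\ne V^\circ$, correcting a pinned entry lowers $G$ by one.
- If $V=V^\circ$ and $a\le8c$, choose $S$ with $v_S(V)\ne0$. By (7), $|v_S(V^*)|\le t_S$. Hence one switch flip moves $x_S$ toward $-v_S(V^*)$. It lowers $v_S(V^\circ)^2$ and changes no other term.
- If $V=V^\circ$ and $a>8c$, Lemma 3 gives a flip in an unreserved column that lowers $Q(V^*)$ by at least $\frac32a-4c\ge a$. By (7) and (12), $|v_S(V^\circ)|\le2c^{2-|S|}a$. The flip changes each $E_{ij}$ by at most $2$, and hence $v_S$ by at most $2c^{2-|S|}$. The sum of squares rises by at most $\frac32c^3(8a+4)<14c^3a$, so $G$ falls.

For the second part of (11), put $b=a(V)\ge2$. Both $a(V^*)$ and $a(V^\circ)$ are at most $b+48c^3\le25c^3b$. Since $Q(V)\ge b^2/2$,

$$G(V)+2\le\big(\tfrac{21}2c^5+\tfrac32c^3\big)625c^6b^2+24c^4+2\le8000c^{11}b^2\le KQ(V).$$

Now let $\Pi(B,s)$ be the multilinear polynomial obtained from

$$\frac{1+s}2\,KQ(B)+\frac{1-s}2\,\big(G(B)+1\big)$$

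by reduction with $B_{ik}^2=1$. Its values at the vertices are nonnegative integers, so $\Pi\ge0$ on the box. It vanishes on $\mathcal W\times\{1\}$.

Every other vertex $(V,s)$ has a neighbor where $\Pi$ is smaller. If $V$ is feasible, change $s$ to $1$. If $V$ is infeasible and $s=1$, change $s$ to $-1$ and use (11). If $V$ is infeasible and $s=-1$, use the flip in (11).

Set

$$\Theta(B,s)=6\Pi(B,s)+\varphi_1(B)+1-s^2.$$

Along any fractional coordinate, the second derivative of $\mathcal L+\gamma\Theta$ is at most $2L-2\gamma<0$. At a vertex outside $\mathcal W\times\{1\}$, its derivative along a lowering edge is at most $L+\gamma(-3+2)<0$. Near $(W,1)$ with $W$ feasible, $\Theta\ge\|B-W\|_1+|s-1|$, so $(W,1)$ is a local minimizer. The global statements follow because $\Theta(W,1)=0$. ■

## III. Algorithm for the Continuous Hashing Problem

The descent moves in Lemma 2 can be found efficiently, which gives the following method for (2).

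```
Algorithm 1  Coordinate Descent to Feasible Codes
Input  Any B in the box; the potential g of Lemma 5.
While B has at least two fractional entries
    Replace a fractional entry of largest absolute value by its sign.
If one fractional entry remains
    Move it to the endpoint with smaller g; on a tie, to its sign.
While g(B) > 0
    Apply any flip that lowers g.
Output  W = B.
```

The loss may be used to choose among the admissible flips in the last loop.

**Theorem 3:** Assume the setting of Theorem 1. If $n\le400c^4$, assume also that $W_0\in\mathcal W$ is given. Then $\Phi$ can be evaluated in $c^{O(1)}n\log n$ arithmetic operations. From every $B\in\mathcal B_1$, Algorithm 1 strictly decreases $F$ at each step and stops after polynomially many operations. With $U=\operatorname{sign}(B)$, its output $W$ satisfies

$$W\in\mathcal W,\qquad \mathcal L(W)\le F(B),\qquad \operatorname{ham}(W,U)\le\rho(U)+200c^5.\tag{13}$$

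*Proof:* Each step is a descent move by the proof of Lemma 2, so $F$ strictly decreases. The first vertex reached is either $U$ or a neighbor of $U$ with smaller $g$. Every later flip lowers the integer $g$. Thus there are at most $cn+g(U)$ steps, and $\operatorname{ham}(W,U)\le g(U)$. Now (8) gives (13), and $\rho\le\frac32c^2n$ bounds the number of steps.

To evaluate $\hat g$, sort the entries of $B$. As $u$ increases, $\operatorname{sign}(B-u)$ runs through a chain of at most $cn$ flips. It suffices to update $g$ in $c^{O(1)}$ operations per flip. For $n\le400c^4$, this requires a feasibility test and an assignment problem, both of size $c^{O(1)}$.

For larger $n$, the quantities $E$, $m$, $\lambda$, $R$, and $P_h$ are updated directly. The number $\Psi$ is the least total Hamming cost of assigning $t$ required codes, namely $t_S$ copies of each light $S$, to distinct columns.

For each $S$, keep the columns in linked lists indexed by their distance from $S$, and select $t$ nearest columns. Some optimal assignment uses only the selected columns. Indeed, a copy assigned outside its selection can be moved to a free column in its selection at no extra cost. The assignment problem therefore has size $c^{O(1)}$.

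Initializing these data takes $c^{O(1)}n$ operations. A lowering flip is found by testing the $cn$ neighbors. ■

*Remark 3:* For $c\ge2$, the coefficient of $\rho$ in (13) is optimal within a factor of two. Copy the first row of a feasible matrix over its second row. The result has $\rho=n$, and at least $n/2$ flips are needed to restore $E_{12}=0$.

*Remark 4:* Being piecewise linear, $\Phi$ is a difference of convex functions. The criticality guaranteed by the standard DC algorithm depends on the decomposition and is weaker than limiting criticality. We make no claim about that algorithm.

## IV. Comparison With Existing Penalties

### A. Local Minimizers of the Earlier Formulation

*Proposition 1:* Let $\mathcal L$ be $L$-Lipschitz for the Frobenius norm, and let $\gamma\ge L$ be positive. With $\varphi$ as in (3), every $V\in\mathcal B_2$ is a strict local minimizer of $\mathcal L+\gamma\varphi$ on $\mathcal B_1$.

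*Proof:* The coefficient of $\varphi_1$ is $\eta=\gamma(1+\tau_1)(1+\tau_2)$. The other terms have total Frobenius Lipschitz constant at most $\gamma[1+(1+\tau_2)\tau_1+\tau_2]=\eta$. If $\|B-V\|_\infty\le\frac12$, then $\varphi_1(B)\ge\frac32\|B-V\|$. The objective at $B$ thus exceeds its value at $V$ by at least $\frac\eta2\|B-V\|$. ■

### B. Other Weights and Weakly Convex Penalties

Every nonnegative combination of $\varphi_1,\varphi_2,\varphi_3$ becomes convex after a multiple of $\|B\|^2$ is added. By Remark 1, exactness for all Lipschitz losses requires an error bound. The following argument of mountain-pass type therefore shows that no choice of weights gives the conclusion of Theorem 1.

*Proposition 2:* Let $\phi$ be continuous on $\mathcal B_1$ and vanish on $\mathcal W$. Suppose that, for some $\kappa,\mu>0$, the function $\phi+\frac\mu2\|\cdot\|^2$ is convex and $\phi(B)\ge\kappa\min_{W\in\mathcal W}\|B-W\|$. Then some $B^*\notin\mathcal W$ is a strict local minimizer of $L\|B-B^*\|+\gamma\phi(B)$ for all $L,\gamma>0$.

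*Proof:* By strong convexity, the map

$$p(B)=\arg\min_{X\in\mathcal B_1}\ \phi(X)+\mu\|X-B\|^2$$

is single valued and continuous. Let $W\in\mathcal W$, $r=\|B-W\|<\min\{1/2,\kappa/(2\mu)\}$, and $X=p(B)$. Comparison with $W$ gives $\|X-B\|\le r$, so $W$ is the feasible matrix nearest to $X$. The same comparison gives

$$\kappa\|X-W\|\le\mu\big(r^2-\|X-B\|^2\big)\le2\mu r\|X-W\|.$$

Hence $X=W$.

For each feasible $W$, the points sent to $W$ by some iterate of $p$ thus form a nonempty relatively open set. These sets are disjoint, and there are at least two of them because $\mathcal W=-\mathcal W$. The box is connected, so the complement $Z$ of their union is nonempty. It is compact, misses $\mathcal W$, and satisfies $p(Z)\subseteq Z$.

Let $B^*$ minimize $\phi$ on $Z$. Then

$$\phi(p(B^*))+\mu\|p(B^*)-B^*\|^2\le\phi(B^*)\le\phi(p(B^*)),$$

so $p(B^*)=B^*$. Hence $\phi(B)\ge\phi(B^*)-\mu\|B-B^*\|^2$ on $\mathcal B_1$, and the claim follows. ■

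### C. Penalties Depending Only on Means and Correlations

Our potential uses the counts $m_S$ and the distance $\Psi$ in addition to the residuals $E_{ij}$. In general, some such extra information is necessary for descent by single flips.

*Proposition 3:* Let $c\ge7$, let $q>c$ be a power of two, and let $n\ge4q$ be a multiple of $q$. If $f:\mathcal B_2\to\mathbb R$ depends only on $V\mathbf 1$ and $VV^{\mathrm T}$, then some infeasible sign matrix has no neighbor with smaller $f$.

*Proof:* Let $V$ minimize $f$ among the infeasible sign matrices. It suffices to find a matrix with the same residuals and no feasible neighbor.

If $V$ has no feasible neighbor, we are done. Otherwise, flipping bit $i$ of some column $z$ makes $V$ feasible. Then $E_{il}=2z_iz_l$ for $l\ne i$, where $z_0=1$, and all other residuals vanish. These numbers determine $i$ and $z$. So it suffices to realize them by a matrix that does not contain the column $z$.

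Choose a set $A$ of seven row indices containing $i$. Form a $c\times q$ matrix $H$ whose rows are distinct nontrivial characters of $\mathbb F_2^{\log_2q}$, with the rows in $A$ being the seven that depend only on the first three coordinates. Its rows are balanced and orthogonal. Any two of its columns differ in zero or four positions of $A$.

Negating rows of $H$ gives a block $H(x)$ containing any prescribed column $x$. If $x$ differs from $z$ in one or two positions of $A$, this block does not contain $z$.

Let superscripts denote flipped bits, and take distinct $j,k,l\in A$. Concatenate $H(z^i)$, $H(z^{jk})$, $H(z^{jl})$, $H(z^{kl})$, and further copies of $H(z^i)$ to obtain a feasible matrix. Replace one copy of each of $z^i,z^{jk},z^{jl},z^{kl}$ by $z^j,z^k,z^l,z^{jkl}$, respectively.

The quadruples $\{z,z^{jk},z^{jl},z^{kl}\}$ and $\{z^j,z^k,z^l,z^{jkl}\}$ have equal first and second moments. The replacement therefore changes the residuals exactly as replacing $z^i$ by $z$ would. The resulting matrix has the residuals of $V$ and does not contain $z$. ■

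## V. Conclusion

Every feasible hashing problem with balance and uncorrelation constraints and a Lipschitz loss has an equivalent continuous formulation whose critical points all satisfy the constraints exactly. The Lipschitz constant of the penalty is bounded in terms of the code length alone. Coordinate descent reaches feasibility in polynomial time, given one feasible matrix when $n\le400c^4$.

These guarantees are theoretical. The constants are large, we report no retrieval experiments, and the matrix returned need not minimize the loss. It remains open how far the exponent in $O(c^5)$ can be lowered for an efficiently computable penalty without infeasible critical points.
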